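# A direct proof of the minimal volume property of the Euclidean ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kozhasov and Lasserre proved that, under a bound on any orthogonally invariant norm, the form of even degree $d$ whose sublevel set has least volume is a multiple of $|x|^d$. We obtain this theorem, with its equality case, from the triangle inequality and Jensen's inequality on the sphere. The argument does not need to know beforehand that a minimizer exists or is unique, so it also applies to continuous homogeneous functions. Applied to sums of squares, it corrects a constant in a second theorem of the same authors.

## Introduction

The Euclidean unit ball $\mathrm B_n\subset\mathbb R^n$ is the sublevel set $\{f\le1\}$ of the form $f(x)=|x|^d$, for every even $d\ge 2$. Lasserre [Las16] conjectured that no other form of the same degree and Bombieri norm has a sublevel set of smaller volume, and he verified this for $d\le 8$. Kozhasov and Lasserre [KL19] settled the conjecture in all degrees and for all orthogonally invariant norms.

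Their proof is indirect. It takes from [Las16] the lower semicontinuity and strict convexity of $f\mapsto\mathrm{vol}\{f\le1\}$, which rest on an expression of this volume through $\int_{\mathbb R^n}e^{-f}$. These properties give a unique minimizer. Uniqueness forces the minimizer to be invariant, and it is then identified by classifying invariant forms. Lê and Nguyen-Dang [LN25, Prop. 4.15] follow the same scheme for intrinsic and dual volumes. We know of no proof along other lines.

### Contribution

We compare both the volume and the norm with one number, the mean $\bar f$ of $f$ over the unit sphere. For an invariant norm and a form whose sublevel set has finite volume, the whole argument is

$$
\frac{\mathrm{vol}\{f\le1\}}{\mathrm{vol}(\mathrm B_n)}
=\int_{\mathbb S^{n-1}}f^{-n/d}\,d\sigma
\ \ge\ \bar f^{\,-n/d}
\ \ge\ \left(\frac{\big\Vert\,|x|^d\,\big\Vert}{\Vert f\Vert}\right)^{n/d},
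$$

where $\sigma$ is the uniform probability measure. The three steps are polar coordinates, Jensen's inequality and the triangle inequality. The optimality and uniqueness of the ball thus require no exponential integral, no semicontinuity, no minimizing sequence and no prior uniqueness statement. There are two by-products:

- the result holds for continuous homogeneous functions of any positive degree, an extension asked for in [KL19, Remark 1.4];
- we find the optimal value of the corresponding problem for sums of squares, which in general is smaller than the value stated in [KL19, Thm. 1.10].

The tools are classical. The first two steps above are the standard argument behind Lutwak's inequalities for dual mixed volumes [Lut75]. Blekherman [Ble03, Sec. 3] uses them to estimate the size of the cone of nonnegative forms. The third step is averaging over a compact group, a familiar device in invariant convex optimization [GP04]. Our observation is that together they prove the theorem outright.

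## 1. Main results

Let $d\ge2$ be even and let $\mathcal F_{d,n}$ be the space of real forms of degree $d$ in $n$ variables. Put

$$
v(f)=\mathrm{vol}\{x\in\mathbb R^n: f(x)\le1\},\qquad b_{d,n}(x)=|x|^d .
$$

A matrix $\rho\in O(n)$ acts on functions by $\rho^*f(x)=f(\rho^{-1}x)$, and a norm is *$O(n)$-invariant* if this action preserves it. To a norm on $\mathcal F_{d,n}$ we attach the problem

$$
\mathbf P_{\Vert\cdot\Vert}:\qquad \mathrm{opt}_{\Vert\cdot\Vert}=\inf\{v(f):\ f\in\mathcal F_{d,n},\ \Vert f\Vert\le1\}.
$$

**Theorem 1.1** ([KL19, Thm. 1.2]). *The following hold for every norm $\Vert\cdot\Vert$ on $\mathcal F_{d,n}$.*

- *The problem $\mathbf P_{\Vert\cdot\Vert}$ is convex and has exactly one minimizer $f^\star$, and $v(f^\star)<\infty$.*
- *When the norm is $O(n)$-invariant, $f^\star=b_{d,n}/\Vert b_{d,n}\Vert$ and $\mathrm{opt}_{\Vert\cdot\Vert}=\Vert b_{d,n}\Vert^{n/d}\,\mathrm{vol}(\mathrm B_n)$.*

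The complete proof consists of Lemma 2.1 and the first proof in Section 3. It uses no result of [KL19] or [Las16], and neither claim depends on the other. The remaining statements of this section are by-products.

### 1.1. Homogeneous functions

For real $d>0$, let $\mathcal H_{d,n}$ be the space of continuous functions $f:\mathbb R^n\to\mathbb R$ with $f(rx)=r^df(x)$ for all $r\ge0$. We define $v$ and $b_{d,n}$ as before.

**Theorem 1.2.** *Let $E\subset\mathcal H_{d,n}$ be an $O(n)$-invariant linear subspace containing $b_{d,n}$. Let $\Vert\cdot\Vert$ be an $O(n)$-invariant norm on $E$ that is lower semicontinuous with respect to uniform convergence on $\mathbb S^{n-1}$. Then $b_{d,n}/\Vert b_{d,n}\Vert$ is the only minimizer of $v$ on the unit ball of $E$.*

Examples are the $L^p(\mathbb S^{n-1})$-norms on $\mathcal H_{d,n}$, $1\le p\le\infty$, and the Hölder norms on the sphere. The space $E$ need not be reflexive or even complete.

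### 1.2. Sums of squares

Let $d$ be even again. Let $m(x)\in\mathbb R^N$ be the vector with entries $\binom{d/2}{\alpha}^{1/2}x^\alpha$, $|\alpha|=d/2$. By the multinomial theorem,

$$
m(x)^t\,m(y)=(x\cdot y)^{d/2}. \tag{1.1}
$$

A *Gram matrix* of $f$ is a positive semidefinite matrix $G$ with $f=m^tGm$. For instance, $\mathrm{id}_N$ is a Gram matrix of $b_{d,n}$. Given a norm on real symmetric $N\times N$ matrices, put

$$
K=\{m^tGm:\ G\succeq0,\ \Vert G\Vert\le1\},\qquad
\gamma=\min\{\Vert G\Vert:\ G\succeq 0,\ m^tGm=b_{d,n}\}>0 .
$$

**Theorem 1.3.** *The following hold for every norm on real symmetric $N\times N$ matrices.*

- *The set $K$ is convex, and $v$ has exactly one minimizer on it.*
- *When the norm is invariant under conjugation by $O(N)$, the minimizer is $b_{d,n}/\gamma$ and the minimum is $\gamma^{n/d}\,\mathrm{vol}(\mathrm B_n)$.*

**Remark 1.4.** In [KL19, Thm. 1.10] this is stated with $\Vert\mathrm{id}_N\Vert$ in place of $\gamma$. The proof given there does show that the minimizer is a multiple of $b_{d,n}$. However, $\mathrm{id}_N$ need not be a Gram matrix of least norm, and the stated constant can be wrong.

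Take $n=2$, $d=4$ and the nuclear norm. Then $m=(x_1^2,\sqrt2\,x_1x_2,x_2^2)^t$ and $\Vert\mathrm{id}_3\Vert=3$. With $s=(1,0,1)^t$, the matrix $\frac12ss^t$ has norm $1$ and is a Gram matrix of $b_{4,2}/2$. Hence $b_{4,2}/2\in K$, while

$$
v(b_{4,2}/2)=\pi\sqrt2<\pi\sqrt3=v(b_{4,2}/3).
$$

For the Schatten norm $\Vert\cdot\Vert_p$, the $\ell_p$-norm of the eigenvalues, the next statement replaces [KL19, Cor. 1.12].

**Corollary 1.5** (Schatten $p$-norms). *Let $1\le p\le\infty$, $1/p+1/q=1$ and $M=\int_{\mathbb S^{n-1}}m\,m^t\,d\sigma$. For the norm $\Vert\cdot\Vert_p$,*

$$
\gamma=\Vert M\Vert_q^{-1}\le N^{1/p}=\Vert \mathrm{id}_N\Vert_p .
$$

*The inequality is strict exactly when $n\ge2$, $d\ge4$ and $p<\infty$.*

## 2. Preliminaries and auxiliary results

Write $\bar f=\int_{\mathbb S^{n-1}}f\,d\sigma$, and let $d\rho$ be the Haar probability measure on $O(n)$. Set

$$
\varphi(t)=t^{-n/d}\quad\text{for } t>0,\qquad \varphi(t)=+\infty\quad\text{for } t\le0 .
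$$

The function $\varphi:\mathbb R\to(0,+\infty]$ is continuous and convex, and it is strictly convex on $(0,\infty)$. We need two standard identities.

**Lemma 2.1.** *Every $f\in\mathcal H_{d,n}$, and in particular every form of degree $d$, satisfies*

$$
v(f)=\mathrm{vol}(\mathrm B_n)\int_{\mathbb S^{n-1}}\varphi(f)\,d\sigma, \tag{2.1}
$$

$$
\int_{O(n)}\rho^*f\,d\rho=\bar f\;b_{d,n}. \tag{2.2}
$$

*Proof.* Write $x=ru$ with $r>0$ and $|u|=1$. In these coordinates Lebesgue measure is $\mathrm{vol}(\mathrm B_n)\,d(r^n)\,d\sigma(u)$, and the condition $f(x)\le1$ reads $r^n\le\varphi(f(u))$. This gives (2.1).

For Haar-distributed $\rho$, the point $\rho^{-1}u$ is uniform on the sphere. So $\int f(\rho^{-1}x)\,d\rho=r^d\bar f$, which is (2.2). $\square$

## 3. Proof of main results

*Proof of Theorem 1.1.* Write $b=b_{d,n}$. The form $b/\Vert b\Vert$ is feasible and its sublevel set is a ball, so we need only consider feasible $f$ with $v(f)<\infty$. By (2.1), such an $f$ is positive almost everywhere on the sphere. In particular, $\bar f>0$.

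*Invariant norms.* The triangle inequality applied to (2.2) gives

$$
\bar f\,\Vert b\Vert\le\int_{O(n)}\Vert\rho^*f\Vert\,d\rho=\Vert f\Vert\le1. \tag{3.1}
$$

By (2.1), Jensen's inequality and (3.1),

$$
\frac{v(f)}{\mathrm{vol}(\mathrm B_n)}=\int_{\mathbb S^{n-1}}f^{-n/d}\,d\sigma\ \ge\ \bar f^{\,-n/d}\ \ge\ \Vert b\Vert^{n/d}. \tag{3.2}
$$

Since $t^{-n/d}$ is strictly convex and $f$ is continuous, the first inequality is an equality exactly when $f$ is constant on the sphere. The second is an equality exactly when $\bar f=1/\Vert b\Vert$. So equality holds throughout if and only if $f=b/\Vert b\Vert$. This proves the second claim.

*Arbitrary norms.* Here we use the usual compactness and midpoint argument, as in [Las16, KL19], with (2.1) supplying all that is needed about $v$. The problem is convex because $\varphi$ is. The unit ball is compact, so some minimizing sequence $f_k$ converges to a feasible form $f^\star$. Then $\varphi(f_k)\to\varphi(f^\star)$ pointwise, and Fatou's lemma gives $v(f^\star)\le\mathrm{opt}_{\Vert\cdot\Vert}<\infty$.

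If $g$ is also a minimizer, then $(f^\star+g)/2$ is feasible, and therefore

$$
\int_{\mathbb S^{n-1}}\left[\frac{\varphi(f^\star)+\varphi(g)}2-\varphi\Big(\frac{f^\star+g}2\Big)\right]d\sigma\le0 .
$$

Almost everywhere, the integrand is nonnegative and vanishes only if $f^\star=g$. Hence $f^\star=g$ almost everywhere on the sphere, and the two forms coincide. $\square$

We turn to the by-products. In both theorems only step (3.1) changes.

*Proof of Theorem 1.2.* Let $f\in E$ satisfy $\Vert f\Vert\le1$ and $v(f)<\infty$. The function $(\rho,u)\mapsto f(\rho^{-1}u)$ is uniformly continuous on $O(n)\times\mathbb S^{n-1}$. So the Riemann sums of the integral (2.2) converge to $\bar f\,b_{d,n}$ uniformly on the sphere. Each sum is a convex combination of functions $\rho^*f$ and thus has norm at most $1$. Lower semicontinuity of the norm gives $\bar f\,\Vert b_{d,n}\Vert\le1$. Now (3.2) and its equality case apply unchanged. $\square$

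*Proof of Theorem 1.3.* The set $K$ is a linear image of a compact convex set, so it is compact and convex. It also contains a positive multiple of $b_{d,n}$. These are the only properties of the unit ball used above for arbitrary norms, so the first claim follows.

Suppose the norm is invariant under conjugation. For $\rho\in O(n)$ there is a matrix $R$ with $m(\rho^{-1}x)=R\,m(x)$, because the entries of $m$ form a basis of $\mathcal F_{d/2,n}$. The vectors $m(x)$ span $\mathbb R^N$, so (1.1) shows that $R$ is orthogonal. If $G$ is a Gram matrix of $f$, then $R^tGR$ is a Gram matrix of $\rho^*f$ with the same norm. Thus $K$ is $O(n)$-invariant.

Since $K$ is also closed and convex, (2.2) shows that $\bar f\,b_{d,n}\in K$ for every $f\in K$. By the definition of $\gamma$,

$$
\max_{f\in K}\bar f=1/\gamma, \tag{3.3}
$$

and this value is attained at $b_{d,n}/\gamma\in K$. Hence (3.2) and its equality case hold with $\gamma$ in place of $\Vert b\Vert$. $\square$

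*Proof of Corollary 1.5.* If $f=m^tGm$, then $\bar f=\mathrm{tr}(GM)\le\Vert G\Vert_p\Vert M\Vert_q$ by Hölder's inequality. Since $M$ is positive definite, equality is attained at a nonzero $G\succeq0$. Indeed, take $G=M^{q-1}$ if $q<\infty$, and the projection onto a top eigenvector of $M$ if $q=\infty$. So (3.3) gives $1/\gamma=\Vert M\Vert_q$.

By (1.1), $\mathrm{tr}\,M=1$. Therefore $\Vert M\Vert_q\ge N^{-1/p}$, with equality exactly when $q=1$ or $M$ is a multiple of the identity. If $n=1$ or $d=2$, then $M=\mathrm{id}_N/N$. Otherwise, the off-diagonal entry of $M$ indexed by $x_1^{d/2}$ and $x_1^{d/2-2}x_2^2$ is a positive multiple of $\int x_1^{d-2}x_2^2\,d\sigma>0$. $\square$

## 4. Conclusion

Replacing a form by its average over $O(n)$ does not increase any invariant norm. If the sublevel set has finite volume, this replacement strictly decreases the volume, unless the form is already a multiple of $|x|^d$. These two facts prove the extremal property of the Euclidean ball, for forms as well as for sums of squares and continuous homogeneous functions.
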